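# Confidence bands for derivatives of Gaussian functional data with vanishing variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for a derivative of the mean curve are commonly made proportional to the standard deviation of the differentiated curves, which is assumed to be bounded away from zero. This assumption fails in simple models, and the band then collapses. We determine how much must be added to it. We consider $n$ Gaussian curves, as smooth as their mean, observed with homoscedastic Gaussian errors at $N$ equally spaced points. The error variance and a smoothness bound for the mean are known. We impose growth conditions on $N$, and a small ball condition that holds whenever the number of principal components is bounded. Among margins too small to alter the limiting coverage of the oracle band, a series test with an exact constant identifies those for which an honest band exists, up to an arbitrarily small relative increase in width. The test is necessary even when the covariance is known. When it holds, the width is attained by a band that does not require the covariance and is valid in finite samples. As consequences, we obtain a necessary and sufficient condition for reproducing the oracle band itself, and the sharp size of the constant margin needed at a zero of finite order.

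*Keywords:* Anderson's inequality; Functional data; Honest confidence band; Lower bound; Optimal recovery; Oracle efficiency

## 1. Introduction

In functional data analysis (FDA), questions about growth, monotonicity and turning points concern the derivatives of the mean curve $\mu$. Simultaneous confidence bands answer them over the whole domain at once. Cao et al. (2012) constructed such bands for $\mu^{(\nu)}$ from $n$ curves, each recorded with error at $N$ points. Their spline band has half-width $q_{1-\alpha}\{\Sigma(t,t)/n\}^{1/2}$, where $\Sigma$ is the covariance function of the differentiated curves. An oracle who saw the curves completely would use the same half-width. For a mean of smoothness $p$, their result requires
$$N\gg n^{\theta_\nu}\log n,\quad\text{where }\theta_\nu=\frac{1+2\nu}{2(p-\nu)},\qquad\text{and}\qquad \inf_t\Sigma(t,t)>0. \tag{1}$$
These conditions come from their Assumptions (A3) and (A4).

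The second condition is mild for the curves themselves, but it is restrictive for derivatives. With one principal component and $\nu=1$, it fails at every interior extremum of the eigenfunction. In the multiplicative scatter model for near-infrared spectra (Geladi et al., 1985), it fails precisely at the turning points of the mean. At such a point the spline band has width zero while its center is still noisy, so its coverage probability is zero. We ask how far (1) can be relaxed, and what the least repair is when the band fails.

Existing theory does not settle this. Bands that standardize by the variance function, such as those of Degras (2011), Cao (2014), Telschow and Schwartzman (2022) and Liebl and Reimherr (2023), are developed for a positive variance. Minimax rates for the mean were obtained by Cai and Yuan (2011) and Berger et al. (2023). The closest work is Berger and Holzmann (2025), who give rates, lower bounds and a central limit theorem for derivatives in the unweighted supremum norm. Their limit theorem supports bands of constant width, which remain of order $n^{-1/2}$ where the variance vanishes. Their lower bounds concern the largest error and hold up to unspecified constants, so they do not determine which shapes a band can have.

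We give a necessary and sufficient condition for the oracle half-width, enlarged by a margin $\Delta(t)\ge0$, to be attainable uniformly over a Hölder ball of means. Curves and errors are Gaussian, the error variance is constant, and the curves have $p$ derivatives. In these respects our model is narrower than that of Cao et al. (2012). We also need growth conditions on $N$, a small ball condition, and a margin that does not alter the oracle's limiting coverage. Within this setting the covariance may change with $n$, and $\Sigma(t,t)$ may vanish. For $\Delta=0$, a single condition replaces both parts of (1). At a zero of order $m<p-\nu$, a further transition occurs at $N\asymp n^{\theta_{\nu+m}}$, the sampling rate associated with the derivative of order $\nu+m$.

The condition resembles the test of Chibisov (1964) and O'Reilly (1974) for weighted empirical processes. Its constant, and the random signs in our lower bound, come from the sup-norm theory of Korostelev (1993) and Donoho (1994a); see Gaïffas (2007) for a spatially varying version. That theory treats regression without random curves. Here we must also show that a smoothing error that is small relative to $n^{-1/2}$, and confined to a shrinking set, costs a fixed amount of coverage. We do so through a strict form of the inequality of Anderson (1955), proved by the method of Maurey (1991). Our band combines worst-case bias bounds (Donoho, 1994b; Armstrong and Kolesár, 2018) with conformal calibration (Lei et al., 2015), and assigns local bandwidths by ranking estimated variances.

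Section 2 describes the model and defines attainable widths. Section 3.1 states the characterization, and Section 3.2 constructs the band. Two examples are worked out in Section 4. The technical assumptions and the proofs are in the Appendix.

## 2. Models and attainable widths

### 2.1. Models

Fix integers $p\ge2$ and $0\le\nu\le p-2$, and constants $L,\sigma>0$ and $\alpha\in(0,1)$. We observe
$$Y_{ij}=\mu(j/N)+Z_i(j/N)+\sigma\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{2}$$
The $Z_i$ are i.i.d. centered Gaussian processes on $[0,1]$ with covariance function $G$. The $\varepsilon_{ij}$ are i.i.d. $N(0,1)$ and independent of the $Z_i$. The mean belongs to
$$\mathcal M=\{\mu\in C^{p-1,1}[0,1]:\|\mu^{(p)}\|_\infty\le L\}.$$
Both $N$ and $G$ may depend on $n$. We suppress this dependence, and write $a\gg b$ for $a/b\to\infty$.

### 2.2. The oracle band

Let $\Sigma$ be the covariance function of $Z_1^{(\nu)}$. The infeasible estimator of $\mu^{(\nu)}$ is the average of the differentiated curves. Its error is $\bar Z^{(\nu)}$, where $\bar Z=n^{-1}\sum_iZ_i$, and its standard error is
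$$s(t)=\{\Sigma(t,t)/n\}^{1/2}.$$
Put $\zeta(t)=Z_1^{(\nu)}(t)\Sigma(t,t)^{-1/2}$ where $s(t)>0$, and $\zeta(t)=0$ elsewhere. Let $q$ be the $(1-\alpha)$-quantile of $\|\zeta\|_\infty$. For a continuous function $w\ge0$, the oracle's coverage with half-width $w$ is
$$\pi(w)=P\{|\bar Z^{(\nu)}(t)|\le w(t)\text{ for all }t\in[0,1]\}.$$
Thus $\pi(qs)=1-\alpha$. We study half-widths of the form
$$w(t)=qs(t)+\Delta(t), \tag{3}$$
where the *margin* $\Delta\ge0$ is continuous, nonrandom, and may depend on $n$.

A sequence of bands for $\mu^{(\nu)}$ is *honest* if its simultaneous coverage is at least $1-\alpha-o(1)$, uniformly over $\mu\in\mathcal M$. We call $w$ *attainable* if, for every $\delta>0$, some honest sequence of bands has half-width at most $(1+\delta)w(t)$ at all $t$, with probability tending to one uniformly over $\mathcal M$. These bands may be nonlinear and may use $G$.

### 2.3. The scale of the measurement errors

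Define
$$h=\left(\frac{\sigma^2}{L^2nN}\right)^{1/(2p+1)},\qquad r=Lh^{p-\nu},\qquad \gamma=\frac{p-\nu}{2p+1}.$$
Without the random curves, $h$ would be the usual bandwidth and $r$ the pointwise rate for estimating $\mu^{(\nu)}$. The corresponding optimal recovery constant is
$$A=\sup\left\{f^{(\nu)}(0):\ \int_{\mathbb R}f^2\le1,\ \|f^{(p)}\|_\infty\le1\right\}, \tag{4}$$
where $f$ ranges over functions on $\mathbb R$ with a Lipschitz derivative of order $p-1$.

Partition $[0,1]$ into $D=\lceil1/h\rceil$ intervals of equal length, called *cells*. For a function $a$, let $a_{(1)}\le\dots\le a_{(D)}$ be its infima over the cells, arranged in increasing order.

## 3. Confidence bands

### 3.1. A necessary and sufficient condition

Assumptions (B1)–(B4) are listed in the Appendix. They require that $N\gg n^{1/(2p)}$ and $\log N\le n$, that the curves have $p$ continuous derivatives with a moment bound, that $\zeta$ has positive small ball probabilities uniformly in $n$, and that $\pi(w)\to1-\alpha$.

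**Theorem 1.** *In model* (2), *under Assumptions* (B1)–(B4), *the half-width $w=qs+\Delta$ is attainable if and only if*
$$\sum_{\text{cells }I}\ \sup_{t\in I}\ \exp\left[-\frac12\left\{\frac{(1+\delta)\Delta(t)+\delta s(t)}{Ar}\right\}^{1/\gamma}\right]\longrightarrow0\qquad\text{for every }\delta>0. \tag{5}$$
*If* (5) *fails, there is $c>0$ such that, for infinitely many $n$, every estimator $\tilde\theta$ satisfies*
$$\inf_{\mu\in\mathcal M}P\{|\tilde\theta(t)-\mu^{(\nu)}(t)|\le(1+c)w(t)\text{ for all }t\}\le1-\alpha-c. \tag{6}$$

**Remark 1.** The quantile $q$ does not occur in (5), and $s$ enters with an arbitrarily small coefficient. The curves use up the whole oracle width, so no fixed fraction of it is available to absorb smoothing error.

The case $\Delta=0$ shows how far (1) can be weakened.

**Corollary 1.** *In model* (2), *under Assumptions* (B1)–(B3), *the oracle half-width $qs$ is attainable if and only if*
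$$\min_{1\le k\le D}\frac{s_{(k)}}{r\{\log(1+k)\}^\gamma}\longrightarrow\infty. \tag{7}$$
*If $\Sigma(t,t)$ is bounded away from zero and infinity, uniformly in $t$ and $n$, then* (7) *is equivalent to $N\gg n^{\theta_\nu}\log n$.*

For a nondegenerate variance, the first condition in (1) is therefore exact. Even $N=Cn^{\theta_\nu}\log n$ with a large constant $C$ is insufficient.

Suppose next that $G$ is fixed and that
$$\Sigma(t,t)^{1/2}\asymp\prod_{l=1}^{l_0}|t-\tau_l|^{m_l}\quad\text{on }[0,1], \tag{8}$$
with $l_0\ge1$ distinct points $\tau_l\in[0,1]$ and positive integers $m_l$. Put
$$m=\max_lm_l,\qquad M=(n^{1/2}r)^{1/m}/h.$$
Up to constants, $1+M$ counts the cells in which $s$ falls below $r$.

**Corollary 2.** *In model* (2), *let $G$ be fixed, and assume* (B1)–(B3), (8) *and $N\gg n^{\theta_\nu}\log n$. Let the margin $\Delta=o(n^{-1/2})$ be constant in $t$.*

(i) *If $M\to\infty$, then $qs+\Delta$ is attainable if and only if*
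$$\liminf_{n\to\infty}\frac{\Delta}{Ar(2\log M)^\gamma}\ge1.$$

(ii) *If $M=O(1)$, then $qs+\Delta$ is attainable if and only if $\Delta/r\to\infty$.*

*For $m<p-\nu$, one has $M=O(1)$ exactly when $n^{\theta_{\nu+m}}=O(N)$. For $m\ge p-\nu$, one always has $M\to\infty$.*

The least margin in (i) is $o(n^{-1/2})$. The repaired band therefore has the oracle width, asymptotically, at every point of positive variance.

### 3.2. Implementation

We now construct a band without using $G$. Fix $\delta\in(0,1)$. The constants $C_1$, $R$ and $x$ below depend only on $p,\nu,\alpha,\delta$ and are specified in Appendix A.2. They are chosen for the proof and have not been tuned for practice.

For an interval $K$ and $\mathbf u\in\mathbb R^N$, let $\Pi_K\mathbf u$ be the least squares polynomial of degree less than $p$ fitted to the points $(j/N,u_j)$ with $j/N\in K$. For a function $f$, write $\mathbf f$ for its vector of grid values. Let $\mathbf Y_i=(Y_{i1},\dots,Y_{iN})^{\mathrm T}$, and let $\bar{\mathbf Y}$ be the average of these vectors.

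*Standard errors.* Form the Helmert contrasts
$$\mathbf Y_i^*=\{i(i+1)\}^{-1/2}(\mathbf Y_1+\dots+\mathbf Y_i-i\mathbf Y_{i+1}),\qquad1\le i\le n-1.$$
With $n_1=\lfloor n/2\rfloor$, define for $t$ in a cell $I$
$$\hat s(t)=\left[\frac1{nn_1}\sum_{i=1}^{n_1}\{(\Pi_I\mathbf Y_i^*)^{(\nu)}(t)\}^2\right]^{1/2}+C_1r.$$

*Bandwidths.* Rank the cells in increasing order of $\inf_I(\Delta+\delta\hat s)$, breaking ties by position. For the cell $I$ of rank $k$, put
$$y=2\log k+x,\qquad H=hy^{1/(2p+1)},\qquad b(t)=Ary^\gamma\quad(t\in I).$$
Let $t_I$ be the midpoint of $I$. Call $I$ *interior* if $[t_I-RH,t_I+RH]\subset[0,1]$.

*Smoother.* For an interior cell, let $\mathbf v\in\mathbb R^N$ minimize the convex criterion
$$\sup_{\mu\in\mathcal M}|\mathbf v^{\mathrm T}\boldsymbol\mu-\mu^{(\nu)}(t_I)|+\sigma(y/n)^{1/2}|\mathbf v|, \tag{9}$$
where $|\mathbf v|$ is the Euclidean norm. With $K=[t_I-H/2,t_I+H/2]$, set
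$$\mathcal L\mathbf u(t)=\mathbf v^{\mathrm T}\mathbf u+(\Pi_K\mathbf u)^{(\nu)}(t)-(\Pi_K\mathbf u)^{(\nu)}(t_I),\qquad t\in I.$$
On every other cell, set $\mathcal L\mathbf u=(\Pi_I\mathbf u)^{(\nu)}$. Denote the worst-case bias by $\beta(t)=\sup_{\mu\in\mathcal M}|\mathcal L\boldsymbol\mu(t)-\mu^{(\nu)}(t)|$.

*Critical value.* For $n_1<i\le n-1$, compute
$$T_i=\sup_t\frac{\{n^{-1/2}|\mathcal L\mathbf Y_i^*(t)|+\beta(t)-(1+\delta)^4b(t)\}_+}{\hat s(t)}. \tag{10}$$
Let $\hat q$ be the $\lceil(1-\alpha)(n-n_1)\rceil$-th smallest of these values, or $\infty$ if there are fewer values than that. The band is
$$\mathcal L\bar{\mathbf Y}(t)\pm\{\hat q\,\hat s(t)+(1+\delta)^4b(t)\},\qquad t\in[0,1]. \tag{11}$$

**Theorem 2.** *Consider model* (2).

(i) *If $n\ge2$ and every cell contains at least $p$ design points, the band* (11) *has simultaneous coverage at least $1-\alpha$ for every $G$ and every $\mu\in\mathcal M$.*

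(ii) *Under Assumptions* (B1)–(B3) *and condition* (5), *its half-width is at most $(1+C_\alpha\delta)w(t)$ at all $t$, with probability tending to one uniformly over $\mathcal M$. The constant $C_\alpha$ depends only on $\alpha$.*

The margin affects the construction only through the ranking, and a constant margin does not affect it at all. Hence one band matches every constant margin satisfying (5), up to the factor $1+C_\alpha\delta$. It needs no information about the number, location or order of the zeros.

## 4. Examples

### 4.1. A two-component model

Model I of Cao et al. (2012) has eigenfunctions $\sqrt2\cos(2\pi t)$ and $\sqrt2\sin(4\pi t)$, with eigenvalues $2$ and $1$. Replace the second eigenvalue by $\lambda_2\in[0,1]$, which may depend on $n$. Take $p=4$, $\nu=1$, $N\gg n^{1/2}\log n$ and $\log N\le n$. Then
$$\Sigma(t,t)=16\pi^2\sin^2(2\pi t)+32\pi^2\lambda_2\cos^2(4\pi t).$$
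As shown in Appendix A.3, the oracle half-width is attainable if and only if
$$\lambda_2\gg n^{1/3}N^{-2/3}\{\log(e+n^{5/4}/N)\}^{2/3}. \tag{12}$$

When $\lambda_2=0$, Corollary 2 applies with $m=1$ and $M\asymp(n^{5/4}/N)^{2/9}$. For $N=n$, the least constant margin is asymptotic to
$$A\left(\frac{L\sigma^2\log n}{9n^2}\right)^{1/3}.$$
This is $4^{-1/3}\approx0.63$ times the Korostelev–Donoho value $Ar\{2\log(1/h)\}^\gamma$. Simply adding the optimal uniform smoothing error to the oracle band would thus give an unnecessarily large margin.

### 4.2. Turning points under multiplicative scatter

Let the curves be $\xi_{i1}+(1+\xi_{i2})\mu(t)$, where the scores are centered Gaussian with a fixed law and $\operatorname{var}(\xi_{i2})>0$. Take $p=4$, $\nu=1$ and $N=n$. Suppose that $\mu\in\mathcal M\cap C^4[0,1]$, and that $\mu'$ has at least one zero and only simple zeros. Then $\Sigma(t,t)$ is proportional to $\mu'(t)^2$, and (8) holds with $m=1$.

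Consider the band (11) for constant margins, which does not use this link between mean and covariance. With probability at least $1-\alpha-o(1)$, it covers $\mu'$ and has half-width at most $C\{n^{-1/2}|\mu'(t)|+\Delta\}$, where $\Delta=n^{-2/3}(\log n)^{1/3}$. On this event, the set where the band contains zero includes every turning point. Each $t$ in the set satisfies $|\mu'(t)|=O(\Delta)$, and so lies within $O(\Delta)$ of a zero of $\mu'$. For a band of constant width, the same argument gives only $O(n^{-1/2})$.

## Appendix A

Constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities between functions hold at every $t\in[0,1]$. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$. The assumptions are as follows.

(B1) *$N\gg n^{1/(2p)}$ and $\log N\le n$.*

(B2) *The paths of $Z_1$ lie in $C^p[0,1]$, $\sup_nE\|Z_1^{(p)}\|_\infty^2<\infty$, and $\Sigma$ is not identically zero.*

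(B3) *$\inf_nP(\|\zeta\|_\infty\le u)>0$ for every $u>0$.*

(B4) *$\pi(w)\to1-\alpha$.*

Assumption (B1) gives $Nh\to\infty$. Its first part follows from the first condition in (1).

Assumption (B3) holds if $G$ has rank at most a fixed $\kappa$, whatever the zeros of $\Sigma$, because $\|\zeta\|_\infty^2$ is then bounded by a $\chi^2_\kappa$ variable. It also holds for fixed $G$ with $\inf_t\Sigma(t,t)>0$, since a continuous centered Gaussian process charges every ball around zero. More generally, let $G$ be fixed, and suppose that at each zero $\tau_l$ there is a least $m_l\le p-\nu$ with $\operatorname{var}Z_1^{(\nu+m_l)}(\tau_l)>0$. By Taylor's formula the zeros are isolated, and $Z_1^{(\nu)}(t)/\prod_l(t-\tau_l)^{m_l}$ extends to a continuous Gaussian process with positive variance. Both (B3) and (8) follow.

Assumption (B4) is automatic when $\Delta=0$. By continuity of measure from above, it also holds when $G$ is fixed and $\|\Delta\|_\infty=o(n^{-1/2})$.

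We use two classical inequalities. The Prékopa–Leindler inequality (Prékopa, 1973) states that nonnegative measurable functions on $\mathbb R^d$ with $f_3\{(\mathbf x+\mathbf x')/2\}\ge\{f_1(\mathbf x)f_2(\mathbf x')\}^{1/2}$ for all $\mathbf x,\mathbf x'$ satisfy $\int f_3\ge(\int f_1\int f_2)^{1/2}$. It implies that $\lambda\mapsto\log\pi(\lambda w)$ is concave. The Gaussian isoperimetric inequality (Borell, 1975) implies that $F(u)=P(\|\zeta\|_\infty\le u)$ satisfies
$$F(u+u')\ge\Phi[\Phi^{-1}\{F(u)\}+u'],\qquad u,u'>0. \tag{A.1}$$
Under (B3), the function $F$ is positive and log-concave on $(0,\infty)$, hence continuous there. Together with (A.1), this gives a constant $\bar q$ such that
$$F(q)=1-\alpha,\qquad z\le q\le\bar q,\qquad\sup_nE\|\zeta\|_\infty^4<\infty. \tag{A.2}$$

If $H=hy^{1/(2p+1)}$, the definitions of $h$ and $r$ give
$$LH^{p-\nu}=ry^\gamma,\qquad\sigma H^{-\nu}(nNH)^{-1/2}=ry^{\gamma-1/2}. \tag{A.3}$$
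Finally, put $a_\delta=(1+\delta)\Delta+\delta s$, with ordered cell infima $a_{\delta,(k)}$. Note that
$$a_\delta\ge\lambda_\delta\,a_{\delta/2},\qquad\text{where }\lambda_\delta=\frac{1+\delta}{1+\delta/2}>1. \tag{A.4}$$

**Lemma A1.** *Condition* (5) *holds if and only if, for every $\delta>0$ and $x\ge1$ and all sufficiently large $n$,*
$$a_{\delta,(k)}\ge Ar(2\log k+x)^\gamma,\qquad1\le k\le D. \tag{A.5}$$

**Proof.** The $k$-th largest term in (5) is at most $1/k$ times the sum. Thus (A.5) holds once the sum is below $e^{-x/2}$. Conversely, (A.4) and (A.5) for $\delta/2$ bound the sum by $e^{-x/2}\sum_{k\ge1}k^{-\lambda_\delta}$, and $x$ is arbitrary. □

**Lemma A2.** (a) *The constant $A$ is finite and positive. For each $\lambda>1$ there are $\eta\in(0,1)$ and a compactly supported $\varphi\in C^{p-1,1}(\mathbb R)$ with*
$$\|\varphi\|_2\le1-\eta,\qquad\|\varphi^{(p)}\|_\infty\le1-\eta,\qquad\varphi^{(\nu)}(0)\ge A/\lambda.$$

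(b) *For each $\delta>0$ there is $R=R(p,\nu,\delta)\ge1$ such that the minimum of* (9) *is at most $(1+\delta)Ary^\gamma$ whenever $NH\ge R$ and $[t_I-RH,t_I+RH]\subset[0,1]$.*

**Proof.** (a) Let $f$ satisfy the constraints in (4). Its Taylor polynomial of degree $p-1$ at any point differs from $f$ by at most one within unit distance of that point. The polynomial is therefore bounded in $L^2$ on that interval, and so are its coefficients. Hence $\|f^{(l)}\|_\infty\le C$ for $l<p$, and $A<\infty$. Positivity is clear.

Now multiply a nearly extremal $f$ by $\psi(\cdot/R_0)$, where $0\le\psi\le1$ is smooth, supported in $[-1,1]$, and equal to one near zero. This preserves $f^{(\nu)}(0)$, does not increase the $L^2$ norm, and increases the bound on the $p$-th derivative by $O(1/R_0)$. Take $R_0$ large and multiply by a constant slightly below one.

(b) We claim that, for large $R$, every $f\in C^{p-1,1}[0,1]$ satisfies
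$$H^\nu|f^{(\nu)}(t_I)|\le(1+\delta)A\max\{(NH)^{-1/2}|\mathbf f|,\ H^p\|f^{(p)}\|_\infty\}. \tag{A.6}$$
Otherwise, rescaling gives functions $g_R$ on $[-R,R]$, with $R\to\infty$, such that $\|g_R^{(p)}\|_\infty\le1$ and $g_R^{(\nu)}(0)>(1+\delta)A$. Moreover, a Riemann sum of $g_R^2$ with mesh at most $1/R$ is bounded by one. As in (a), the Taylor coefficients at zero are bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with its first $p-1$ derivatives. The limit satisfies the constraints in (4) and has $\nu$-th derivative at least $(1+\delta)A$ at zero, a contradiction.

Regard $H^\nu f^{(\nu)}(t_I)$ as a linear functional of the pair $((NH)^{-1/2}\mathbf f,H^pf^{(p)})$. By (A.6) and the Hahn–Banach theorem, it extends to $\mathbb R^N\times L^\infty[0,1]$, normed by the maximum of the two norms. The two components of the extension have norms $A_1,A_2$ with $A_1+A_2\le(1+\delta)A$. Hence there is $\mathbf v$ such that, for all $f$,
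$$|\mathbf v|=A_1H^{-\nu}(NH)^{-1/2},\qquad|\mathbf v^{\mathrm T}\mathbf f-f^{(\nu)}(t_I)|\le A_2H^{p-\nu}\|f^{(p)}\|_\infty.$$
By (A.3), the criterion (9) at this $\mathbf v$ is at most $(A_1+A_2)ry^\gamma$. □

### A.1. Proof of Theorem 1

Sufficiency follows from Theorem 2, which is proved independently in Appendix A.2. For necessity we use the following strict form of Anderson's inequality.

**Lemma A3.** *Let $U$ be a continuous centered Gaussian process on $[0,1]$, let $w\ge0$ be continuous, and let $e$ be any real function. If $\operatorname{var}U(t_0)=s_0^2>0$, then*
$$P(|U-e|\le w)\le E\left[1\{|U|\le w\}\exp\left\{-\frac{(|U(t_0)-e(t_0)|-w(t_0))_+^2}{2s_0^2}\right\}\right].$$

**Proof.** First impose the constraints only on a finite set $S$ containing $t_0$. On $S$, write $U(t)=\boldsymbol\xi^{\mathrm T}\mathbf u_t$, where $\boldsymbol\xi$ has the standard normal density $\phi$ on $\mathbb R^d$. Put
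$$B_e=\{\mathbf x:|\mathbf x^{\mathrm T}\mathbf u_t-e(t)|\le w(t)\text{ for all }t\in S\}.$$
If $\mathbf x\in B_e$ and $\mathbf x'\in-B_e$, their midpoint $\mathbf z$ lies in $B_0$. Furthermore,
$$\{\phi(\mathbf x)\phi(\mathbf x')\}^{1/2}=\phi(\mathbf z)\exp(-|\mathbf z-\mathbf x|^2/2),\qquad s_0|\mathbf z-\mathbf x|\ge|\mathbf z^{\mathrm T}\mathbf u_{t_0}-e(t_0)|-w(t_0).$$
Apply the Prékopa–Leindler inequality with $f_1=\phi1_{B_e}$, $f_2=\phi1_{-B_e}$ and
$$f_3(\mathbf z)=\phi(\mathbf z)1_{B_0}(\mathbf z)\exp\{-(|\mathbf z^{\mathrm T}\mathbf u_{t_0}-e(t_0)|-w(t_0))_+^2/(2s_0^2)\}.$$
Since $\int f_1=\int f_2$, this proves the inequality for $S$. Let $S$ increase to a dense set, and use the continuity of $U$ and $w$ on the right side. □

**Proof of Theorem 1.** It suffices to prove (6), since it can be applied to the midpoint of any band. Suppose that (5) fails. By Lemma A1, there are $\delta>0$ and $x\ge1$ such that, for infinitely many $n$, some $k=k_n$ satisfies
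$$a_{\delta,(k)}<Ary^\gamma,\qquad y=2\log k+x.$$
We consider only large $n$ in this subsequence. Since $a_\delta$ increases with $\delta$, we may assume $\delta\le z$.

*Step 1: perturbations.* By (A.4), there are $k$ points in distinct cells at which $a_{\delta/2}<Ary^\gamma/\lambda_\delta$. Take $\varphi$ and $\eta$ from Lemma A2(a) with $\lambda=\lambda_\delta$, and let $[-R_0,R_0]$ contain the support of $\varphi$. Put $H=hy^{1/(2p+1)}$. An interval of length $4R_0H$ meets at most $Cy$ cells. We can therefore select $J\ge k/(Cy)$ of the points, say $t_1,\dots,t_J$, with mutual distances exceeding $2R_0H$. The functions
$$f_i(t)=LH^p\varphi\{(t-t_i)/H\}$$
have disjoint supports and satisfy $\|f_i^{(p)}\|_\infty\le(1-\eta)L$. By (A.3),
$$f_i^{(\nu)}(t_i)>a_{\delta/2}(t_i),\qquad\frac{n|\mathbf f_i|^2}{\sigma^2}=\frac y{NH}\sum_{j=1}^N\varphi^2\left(\frac{j/N-t_i}H\right)\le(1-\eta)y. \tag{A.7}$$
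The last inequality holds uniformly in $i$, because $NH\ge Nh\to\infty$ and $\int\varphi^2\le(1-\eta)^2$.

*Step 2: a prior.* Let $f=\sum_i\omega_if_i$, with independent uniform signs $\omega_i$. Let $g=n^{-1/4}Z_0$, where $Z_0$ is an independent copy of $Z_1$, and set $\mu=f+g$. By (B2), $P(\mu\in\mathcal M)\to1$. Define
$$V=g+\bar Z,\qquad\rho^2=(1+n^{-1/2})^{-1},\qquad W=g-\rho^2V.$$
A covariance calculation shows that $W$ is independent of $V$ and has the law of $\rho\bar Z$.

The data are a function of $\mathbf f+\sigma\bar{\boldsymbol\varepsilon}$, $V$ and the Helmert contrasts, where $\bar{\boldsymbol\varepsilon}$ is the average error vector. The signs, $\bar{\boldsymbol\varepsilon}$, $V$, $W$ and the collection of contrasts are mutually independent. For any estimator $\tilde\theta$, write
$$\tilde\theta-\mu^{(\nu)}=e-W^{(\nu)},\qquad e=d-f^{(\nu)},\qquad d=\tilde\theta-\rho^2V^{(\nu)}.$$
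Then $W$ is independent of $e$, and $d$ depends on the signs only through $\mathbf f+\sigma\bar{\boldsymbol\varepsilon}$.

*Step 3: some sign is missed.* The vectors $\mathbf f_i$ are orthogonal, so the signs are independent under the posterior. The probability that any rule recovers all of them is therefore at most
$$\prod_{i=1}^J\Phi(n^{1/2}|\mathbf f_i|/\sigma)\le\exp\left[-J\,\Phi\{-\sqrt{(1-\eta)y}\}\right].$$
Here $J\ge\exp\{(y-x)/2\}/(Cy)$. The function $y^{-1}\exp(y/2)\,\Phi\{-\sqrt{(1-\eta)y}\}$ is positive and continuous on $[1,\infty)$, and tends to infinity. Hence the displayed probability is at most $1-c_1$, for some $c_1>0$ independent of $n$ and $k$.

Apply this to the rule that guesses $\omega_i$ by the sign of $d(t_i)$. A wrong guess gives $|e(t_i)|\ge f_i^{(\nu)}(t_i)$. By (A.7), the event
$$\mathcal B=\{|e(t_i)|>a_{\delta/2}(t_i)\text{ for some }i\}$$
has probability at least $c_1$.

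*Step 4: loss of coverage.* Fix $0<u\le\min\{\delta/2,\delta/(4\bar q)\}$ and put $w_u=(1+u)w$. For large $n$, we have $(1+u/2)/\rho\le1+u$. Condition on all the independent variables listed in Step 2 except $W$. The conditional probability that $|\tilde\theta-\mu^{(\nu)}|\le(1+u/2)w$ is at most
$$Q(e)=P(|U-e/\rho|\le w_u),$$
where $e$ is held fixed and $U=s\zeta$ has the law of $\bar Z^{(\nu)}$. Lemma A3 gives $Q(e)\le\pi(w_u)$ for every $e$.

On $\mathcal B$, there is a point $t$ with
$$|e(t)|/\rho>a_{\delta/2}(t)\ge w_u(t)-qs(t)+\delta s(t)/4.$$
If $s(t)=0$, then $Q(e)=0$. Otherwise assume, by symmetry, that $e(t)<0$, and consider
$$\mathcal D=\{\|\zeta\|_\infty\le q,\ \zeta(t)\ge q-\delta/8\}.$$
On $\mathcal D$ we have $|U|\le w_u$ and $|U(t)-e(t)/\rho|-w_u(t)\ge\delta s(t)/8$. Lemma A3 yields
$$Q(e)\le\pi(w_u)-\{1-\exp(-\delta^2/128)\}P(\mathcal D).$$

To bound $P(\mathcal D)$ from below, let $\varrho(\cdot)=E\{\zeta(\cdot)\zeta(t)\}$ and $q'=q-\delta/16>0$. Since $|\varrho|\le1$ and $\varrho(t)=1$, the event $\mathcal D$ contains $\{\|\zeta-q'\varrho\|_\infty\le\delta/16\}$. The standard normal variable $\zeta(t)$ is independent of $\zeta-\zeta(t)\varrho$. Shifting this variable by $q'$ and then using symmetry gives
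$$P(\mathcal D)\ge E\left[1\{\|\zeta\|_\infty\le\delta/16\}\exp\{-q'\zeta(t)-q'^2/2\}\right]\ge\exp(-\bar q^2/2)F(\delta/16).$$
By (B3), there is thus $c_2\in(0,1-\alpha]$, independent of $n$ and $u$, such that $Q(e)\le\pi(w_u)-c_2$ on $\mathcal B$. The coverage averaged over the prior is at most $\pi(w_u)-c_1c_2$.

Finally, $\pi(w/2)\ge c_0:=\inf_nF(z/2)>0$, so log-concavity gives $\pi(w_u)\le c_0^{-2u}\pi(w)$. Choose $u$ so small that $c_0^{-2u}-1\le c_1c_2/2$. By (B4), and since $P(\mu\in\mathcal M)\to1$,
$$\inf_{\mu\in\mathcal M}P\{|\tilde\theta-\mu^{(\nu)}|\le(1+u/2)w\}\le1-\alpha-c_1c_2/2+o(1),$$
uniformly over estimators. This proves (6). □

### A.2. Proof of Theorem 2

Put $\mathbf Y_0^*=n^{1/2}(\bar{\mathbf Y}-\boldsymbol\mu)$. The Helmert transformation is orthogonal, so $\mathbf Y_i^*=\mathbf Z_i^*+\sigma\boldsymbol\varepsilon_i^*$ for $0\le i\le n-1$, where the pairs $(Z_i^*,\boldsymbol\varepsilon_i^*)$ are i.i.d. copies of $(Z_1,\boldsymbol\varepsilon_1)$. Let $\zeta_i$ be the standardized $\nu$-th derivative of $Z_i^*$. For large $n$, the cells have length between $h/2$ and $h$. Below, $\boldsymbol\varepsilon$ denotes a standard normal vector in $\mathbb R^N$.

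**Lemma A4.** *There is $C_0=C_0(p)$ with the following property. If $K\subset[0,1]$ is an interval of length $\ell$ with $N\ell\ge C_0$, then for $0\le l\le p-1$ and $f\in C^{p-1,1}[0,1]$,*
$$\sup_K|(\Pi_K\mathbf f-f)^{(l)}|\le C_0\ell^{p-l}\|f^{(p)}\|_\infty,\qquad\sup_K|(\Pi_K\boldsymbol\varepsilon)^{(l)}|\le C_0\ell^{-l}(N\ell)^{-1/2}\chi,$$
*where $\chi^2$ has the $\chi_p^2$ distribution.*

**Proof.** Rescale $K$ to unit length. On polynomials of degree less than $p$, all norms are equivalent, and the discrete $L^2$ norm is comparable to the continuous one when $N\ell$ is large. Thus $\sup_K|(\Pi_K\mathbf u)^{(l)}|$ is at most $C\ell^{-l}(N\ell)^{-1/2}$ times the Euclidean norm of the fitted values. These values are an orthogonal projection of rank $p$ of the data, which gives the second bound. For the first, apply the same estimate to the Taylor remainder of $f$, noting that $\Pi_K$ reproduces the Taylor polynomial. □

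We take $C_1=2^pC_0(2p+16)^{1/2}$, and we take $R$ from Lemma A2(b).

**Lemma A5.** *Under* (B1)–(B3), *the event*
$$\mathcal E=\{(1+\delta)^{-1}s\le\hat s\le(1+\delta)s+2C_1r\}$$
*has probability tending to one.*

**Proof.** Let $\hat\kappa(t)^2=n_1^{-1}\sum_{i=1}^{n_1}\zeta_i(t)^2$. By the triangle inequality, Lemma A4, (B2) and (A.3),
$$|\hat s(t)-C_1r-s(t)\hat\kappa(t)|\le O_P(rn^{-1/2})+2^{\nu+1/2}C_0r(\Xi_I/n_1)^{1/2},\qquad t\in I.$$
The first term is uniform in $t$, and $\Xi_I$ has the $\chi^2_{pn_1}$ distribution. Since $E\exp(\Xi_I/4)=2^{pn_1/2}$, we have $P\{\Xi_I>(2p+16)n_1\}\le\exp(-4n_1)$. For large $n$ there are $D\le N\le\exp(3n_1)$ cells. Hence the right side is at most $C_1r$ on all cells, with probability tending to one.

It remains to show that $\hat\kappa\to1$ in probability, uniformly on $\{s>0\}$. Let $\omega_i$ be independent uniform signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that applying $B$-Lipschitz maps vanishing at zero to the summands multiplies the expected absolute supremum of a signed sum by at most $2B$. After symmetrization, we apply it conditionally to the square function, with $B=2\max_{i\le n_1}\|\zeta_i\|_\infty$. This gives
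$$E\sup_{s(t)>0}|\hat\kappa(t)^2-1|\le\frac8{n_1}E\left(\max_{1\le i\le n_1}\|\zeta_i\|_\infty\Big\|\sum_{i=1}^{n_1}\omega_i\zeta_i\Big\|_\infty\right).$$
The signed sum has the law of $n_1^{1/2}\zeta$. By the Cauchy–Schwarz inequality and (A.2), the right side is $O(n_1^{-1/4})$. □

**Lemma A6.** *For every $\eta\in(0,1)$ there is $x=x(p,\nu,\delta,\eta)\ge1$ such that, when $Nh$ is large enough, every fixed ranking of the cells satisfies*
$$P\{\beta+\sigma n^{-1/2}|\mathcal L\boldsymbol\varepsilon|\le(1+\delta)^3b\}\ge1-\eta.$$
*In particular, $\beta\le(1+\delta)^3b$.*

**Proof.** Consider an interior cell of rank $k$. Write $\mathbf v^{\mathrm T}\boldsymbol\varepsilon=|\mathbf v|\xi$, with $\xi$ standard normal. If $|\xi|\le(1+\delta)y^{1/2}$, Lemma A2(b) bounds the sum of the worst-case bias and the absolute noise at $t_I$ by $(1+\delta)^2Ary^\gamma$.

To pass from $t_I$ to $t\in I$, apply Lemma A4 on $K$ with $l=\nu+1$, and integrate over a distance of at most $h$. By (A.3), this adds at most
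$$C_0(h/H)\,ry^\gamma(1+y^{-1/2}\chi).$$
If $\chi\le2y^{1/2}$, this is at most $3C_0x^{-1/(2p+1)}ry^\gamma$, which is below $\delta Ary^\gamma$ for large $x$. The two exceptional events have total probability at most $2\exp\{-(1+\delta)y/2\}+2^{p/2}\exp(-y)$. The sum of these bounds over the ranks is at most $C\exp(-x/2)\sum_kk^{-1-\delta}$.

On a cell that is not interior, Lemma A4 bounds bias plus noise by $Cr(1+\chi)$. If it is the $i$-th cell from the nearer endpoint, then $RH>ih/4$. Hence $y^\gamma\ge\max\{x^\gamma,i/(4R)\}$. The probability that $Cr(1+\chi)>Ary^\gamma$ on some such cell is at most
$$C\sum_{i\ge1}\exp\left[-c\max\{x^\gamma,i/(4R)\}^2\right].$$
Both sums tend to zero as $x\to\infty$, uniformly over rankings. The last assertion holds because $\beta$ is nonrandom for a fixed ranking. □

Define $\eta>0$ by
$$1-\alpha+2\eta=\Phi\{\Phi^{-1}(1-\alpha)+\delta z\},$$
and take the corresponding $x$ from Lemma A6. This completes the specification of the band.

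**Proof of Theorem 2.** Condition on $\mathbf Y_1^*,\dots,\mathbf Y_{n_1}^*$. This fixes $\hat s$, $\mathcal L$, $\beta$ and $b$.

(i) Define $T_0$ by (10) with $\mathbf Y_0^*$. The $n-n_1$ variables $T_0,T_{n_1+1},\dots,T_{n-1}$ are conditionally i.i.d., so $P(T_0\le\hat q)\ge1-\alpha$. On this event,
$$|\mathcal L\bar{\mathbf Y}-\mu^{(\nu)}|\le n^{-1/2}|\mathcal L\mathbf Y_0^*|+\beta\le\hat q\,\hat s+(1+\delta)^4b.$$

(ii) The half-width depends only on the contrasts, so its law does not depend on $\mu$. Work on $\mathcal E$. By linearity, $|\mathcal L\mathbf f-f^{(\nu)}|\le\beta\|f^{(p)}\|_\infty/L$ for every $f\in C^{p-1,1}[0,1]$. Thus, for $i>n_1$,
$$n^{-1/2}|\mathcal L\mathbf Y_i^*|+\beta\le s\|\zeta_i\|_\infty+\frac{\beta\|Z_i^{*(p)}\|_\infty}{Ln^{1/2}}+\beta+\sigma n^{-1/2}|\mathcal L\boldsymbol\varepsilon_i^*|.$$
By (B2) and Lemma A6, the right side is at most $s\|\zeta_i\|_\infty+(1+\delta)^4b$ with conditional probability at least $1-\eta-o(1)$. In that case $T_i\le(1+\delta)\|\zeta_i\|_\infty$.

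By (A.1) and (A.2), $F\{(1+\delta)q\}\ge1-\alpha+2\eta$. Therefore $T_i\le(1+\delta)^2q$ with conditional probability at least $1-\alpha+\eta-o(1)$, uniformly on $\mathcal E$. Chebyshev's inequality for the number of such $i$, together with Lemma A5, gives
$$P\{\hat q\le(1+\delta)^2q\}\to1.$$

On $\mathcal E$ we also have $a_{\delta/2}\le(1+\delta)(\Delta+\delta\hat s)$, and the ordered cell infima satisfy the same inequality. For large $n$ and $t$ in the cell of rank $k$, Lemma A1 now gives
$$b(t)=Ar(2\log k+x)^\gamma\le a_{\delta/2,(k)}\le(1+\delta)\{\Delta(t)+\delta\hat s(t)\}.$$
With probability tending to one, the half-width is consequently at most
$$(1+\delta)^2q\hat s+(1+\delta)^5(\Delta+\delta\hat s)\le(1+\delta)^5w+64\delta s+Cr.$$
Here $s\le w/z$. Also $r=o(\inf_tw(t))$, by (A.5) with $k=1$ and arbitrary $x$. This proves (ii). □

### A.3. Proofs of the corollaries

**Proof of Corollary 1.** For fixed $x\ge1$, we have $2\log k+x\asymp\log(1+k)$ uniformly in $k\ge1$. When $\Delta=0$, the condition of Lemma A1 is therefore equivalent to (7). If $s\asymp n^{-1/2}$, then (7) reads $n^{-1/2}\gg r(\log D)^\gamma$. Since $1/(2\gamma)-1=\theta_\nu$, this is equivalent to $N/\log(nN)\gg n^{\theta_\nu}$, and hence to $N\gg n^{\theta_\nu}\log n$. □

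**Proof of Corollary 2.** Assumption (B4) holds, so we need only check (A.5). The preceding calculation gives $r(\log D)^\gamma=o(n^{-1/2})$. In particular, $\bar M=\max(M,1)\le D$ for large $n$. Note that $n^{-1/2}h^m=r/M^m$. Counting cells near the zeros in (8) gives a constant $k_0$ such that
$$s_{(1)}=0,\qquad s_{(k)}\le Cr(k/M)^m\ \text{ for all }k,\qquad s_{(k)}\ge cr(k/M)^m\ \text{ for }k\ge k_0. \tag{A.8}$$

If $M\to\infty$, take $k=\lfloor M\rfloor$ in (A.5). Since $s_{(k)}=O(r)$ and $\delta$ is arbitrary, the condition in (i) is necessary. Taking $k=1$ and arbitrary $x$ shows that the condition in (ii) is necessary.

For sufficiency, $\gamma<1$ gives
$$(2\log k+x)^\gamma\le(2\log\bar M)^\gamma+\{2\log_+(k/\bar M)+x\}^\gamma.$$
A logarithm grows more slowly than any power. By (A.8), for all $\delta>0$ and $x\ge1$ there is thus a constant $C_{\delta,x}$ with
$$Ar(2\log k+x)^\gamma\le Ar(2\log\bar M)^\gamma+\delta s_{(k)}+C_{\delta,x}r,\qquad1\le k\le D. \tag{A.9}$$
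Under the condition in either (i) or (ii), the right side is eventually at most $(1+\delta)\Delta+\delta s_{(k)}$. This is (A.5).

The last assertions follow from $M^m=Ln^{1/2}h^{p-\nu-m}$. For $m<p-\nu$, this is of order $(n^{\theta_{\nu+m}}/N)^{(p-\nu-m)/(2p+1)}$. □

**Proof of (12).** Let $s^0$ be the standard error when $\lambda_2=0$. Then $s\asymp s^0+(\lambda_2/n)^{1/2}$, uniformly in $t$ and $\lambda_2\in[0,1]$. Apply (A.8) to $s^0$ with $k=\lfloor\bar M\rfloor$. This shows that (7) requires
$$(\lambda_2/n)^{1/2}\gg r\{\log(e+M)\}^\gamma.$$
Conversely, this condition and (A.9) for $s^0$ imply (7). Substituting $r\asymp(nN)^{-1/3}$, $\gamma=1/3$ and $M\asymp(n^{5/4}/N)^{2/9}$ gives (12). □
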